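\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A short convergence proof for the Method of Ellipcenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the Method of Ellipcenters (ME). Behling, Corr\^ea Aquines,
Ferreira Zanatta and Guigues proved that ME converges for every differentiable
strongly convex objective. We prove their theorem in a few lines. Each
iteration builds a chord of a level set. The chords shrink, so the difference
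between the gradients at their endpoints tends to zero. These two gradients
form an obtuse angle, so each of them tends to zero. No estimate of the step
sizes is needed. For $L$-smooth, $\mu$-strongly convex objectives, the same
difference of gradients gives linear convergence with rate $1-\mu/L$, which
improves their rate $1-\mu^2/L^2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the problem of finding
\[
x^*=\argmin\{f(x):x\in\R^n\}
\]
for a differentiable and strongly convex $f:\R^n\to\R$. These two assumptions
are in force throughout, and $\R^n$ carries its Euclidean inner product and norm.

\begin{definition}
Given $\mu>0$, we call $f$ $\mu$-strongly convex when
\begin{equation}\label{sc}
f((1-s)u+sv)\le(1-s)f(u)+sf(v)-\frac{\mu}{2}s(1-s)\|v-u\|^2
\qquad(u,v\in\R^n,\ 0\le s\le1).
\end{equation}
\end{definition}

We will use three textbook facts, which we recall with their reasons. First,
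subtracting $f(u)$ in \eqref{sc}, dividing by $s$ and letting $s\downarrow0$ gives
\begin{equation}\label{tangent}
f(v)\ge f(u)+\langle\nabla f(u),v-u\rangle+\frac{\mu}{2}\|v-u\|^2 .
\end{equation}
In particular, $f$ has compact sublevel sets and a unique minimizer $x^*$.
Second, adding \eqref{tangent} for the pairs $(u,x^*)$ and $(x^*,u)$ gives
$\mu\|u-x^*\|^2\le\langle\nabla f(u),u-x^*\rangle$, and hence
\begin{equation}\label{errorbound}
\mu\|u-x^*\|\le\|\nabla f(u)\| .
\end{equation}
Third, $\nabla f$ is continuous \cite[Corollary 25.5.1]{Rockafellar}. Indeed,
$\langle\nabla f(u),v\rangle=\inf_{s>0}(f(u+sv)-f(u))/s$ is upper
semicontinuous in $u$, and replacing $v$ by $-v$ shows that it is also lower
semicontinuous.

From an iterate $x^k$, the Method of Ellipcenters (ME) follows $-\nabla f(x^k)$
until it meets the level set of $x^k$ again, at a point $y^k$. We call
$[x^k,y^k]$ the \emph{chord}. The next iterate minimizes $f$ on a half-line of
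centers of ellipses, which starts at the midpoint of the chord.

ME was introduced and analyzed for quadratics by Behling, Corr\^ea Aquines,
Ferreira Zanatta and Guigues \cite{ME1}; sharper rates for quadratics are in
\cite{BGO}. The main result of \cite{ME2}, Theorem 4.3 there, states that
$x^k\to x^*$ for every differentiable strongly convex $f$. Theorem 4.6 there
adds the linear rate $1-\mu^2/L^2$ when $\nabla f$ is $L$-Lipschitz. Under that
extra assumption, Bello-Cruz \cite{BC} obtains the rate $((L-\mu)/(L+\mu))^2$
for a different method, which minimizes $f$ over a whole plane at each iteration.

The only earlier proof of the convergence theorem that we know is the one in
\cite{ME2}. It has three parts. The first establishes a descent estimate for
short gradient steps, uniform on the part of a sublevel set where the gradient
is not small \cite[Proposition 4.2]{ME2}. The second shows that the chords
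shrink. The third argues by contradiction, bounding the step sizes from below
along a subsequence. We keep the second part and replace the other two by the
inequality
\[
\|\nabla f(x^k)\|\le\|\nabla f(x^k)-\nabla f(y^k)\|,
\]
which holds because the two gradients form an obtuse angle.

The obtuse angle itself is known. It serves in \cite[Section 2]{ME2} to check
that the search direction is well defined, and it is quantified for smooth
functions in \cite[Proposition 4.1]{BC}. Our observation is that it also forces
convergence. It plays the role that the curvature condition plays in Wolfe's
analysis of line searches \cite{Wolfe}, with $y^k$ in place of the next iterate.

Section \ref{sec:algo} recalls the algorithm, and Section \ref{sec:prop} proves
two properties of the chord. Section \ref{sec:conv} deduces the convergence
theorem and then proves the improved linear rate. Section \ref{sec:conc} concludes.

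\section{Algorithm}\label{sec:algo}

The following is the method of \cite[Section 2]{ME2}, in condensed notation.

\medskip
\noindent\rule[0.5ex]{\linewidth}{1pt}\\
Method of Ellipcenters (ME).\\
\rule[0.5ex]{\linewidth}{1pt}\\
\textbf{Input:} $x^1\in\R^n$. Start with $k=1$.

\smallskip
\noindent\textbf{Step 1.} Stop if $\nabla f(x^k)=0$.

\smallskip
\noindent\textbf{Step 2.} Find $t_k>0$ for which $y^k=x^k-t_k\nabla f(x^k)$
satisfies $f(y^k)=f(x^k)$. Put $z^k=\frac12(x^k+y^k)$.

\smallskip
\noindent\textbf{Step 3.} When $\nabla f(x^k)$ and $\nabla f(y^k)$ are
parallel, put $x^{k+1}=z^k$. Otherwise, let $\theta_k$ be the angle between
$\nabla f(x^k)$ and $-\nabla f(y^k)$, let $w^k$ be the component of
$-\nabla f(y^k)$ orthogonal to $\nabla f(x^k)$, and put
\[
d^k=\frac{w^k}{\|w^k\|}-\frac{\tan\theta_k}{2}\,\frac{x^k-y^k}{\|x^k-y^k\|}.
\]
Take for $x^{k+1}$ the minimizer of $f$ on $\{z^k+sd^k:s\ge0\}$.

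\smallskip
\noindent\textbf{Step 4.} Increase $k$ by one and return to Step 1.\\
\rule[0.5ex]{\linewidth}{1pt}
\medskip

All that we use about $x^{k+1}$ is
\begin{equation}\label{mid}
f(x^{k+1})\le f(z^k).
\end{equation}
Our results therefore also cover the variants of \cite{ME2}: ME-midpoint, which
takes $x^{k+1}=z^k$, and ME-linesearch, which leaves $z^k$ only for a point with
a smaller value of $f$.

If the algorithm stops, it stops at $x^*$, and we extend the sequence by
repeating $x^*$. Statements involving $y^k$ refer to iterations that reach Step 2.

\section{Properties of the algorithm}\label{sec:prop}

Step 2 has exactly one solution. Indeed, the slope
$t\mapsto(f(x^k-t\nabla f(x^k))-f(x^k))/t$ is continuous on $(0,+\infty)$ and
strictly increasing by strict convexity. It tends to $-\|\nabla f(x^k)\|^2<0$
at $0$ and, by \eqref{tangent}, to $+\infty$ at $+\infty$.

\begin{lemma}[Gradients at the ends of the chord]\label{lem:angle}
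We have $\langle\nabla f(x^k),\nabla f(y^k)\rangle<0$, and consequently
\begin{equation}\label{angle}
\|\nabla f(x^k)\|\le\|\nabla f(x^k)-\nabla f(y^k)\|.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{tangent} and $x^k\ne y^k$,
\[
0=f(x^k)-f(y^k)>\langle\nabla f(y^k),x^k-y^k\rangle
=t_k\langle\nabla f(y^k),\nabla f(x^k)\rangle .
\]
Expanding $\|\nabla f(x^k)-\nabla f(y^k)\|^2$ now gives \eqref{angle}.
\end{proof}

It follows that Step 3 is well defined too. For nonparallel gradients we have
$w^k\ne0$ and $0<\theta_k<\pi/2$, and a strongly convex function on $\R^n$ has a
unique minimizer on any closed half-line.

The next estimate is the part that we share with the proof in \cite{ME2}.

\begin{lemma}[Length of the chord]\label{lem:length}
We have
\begin{equation}\label{length}
f(x^{k+1})\le f(x^k)-\frac{\mu}{8}\|x^k-y^k\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Apply \eqref{sc} to $x^k,y^k$ with $s=1/2$, and use $f(y^k)=f(x^k)$ and \eqref{mid}.
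\end{proof}

\section{Convergence}\label{sec:conv}

\subsection{Global convergence for differentiable strongly convex objectives}

\begin{theorem}[{\cite[Theorem 4.3]{ME2}}]\label{thm:global}
Let $f:\R^n\to\R$ be differentiable and strongly convex. From any starting
point, the iterates $x^k$ of ME converge to $x^*$.
\end{theorem}

\begin{proof}
We may assume that ME never stops. By \eqref{length}, the values $f(x^k)$
decrease. Being bounded below, they converge, so \eqref{length} gives
$\|x^k-y^k\|\to0$. All the points $x^k$ and $y^k$ lie in the compact set
$\{x:f(x)\le f(x^1)\}$, on which $\nabla f$ is uniformly continuous. Therefore
\[
\mu\|x^k-x^*\|
\stackrel{\eqref{errorbound}}{\le}\|\nabla f(x^k)\|
\stackrel{\eqref{angle}}{\le}\|\nabla f(x^k)-\nabla f(y^k)\|
\longrightarrow0 .\qedhere
\]
\end{proof}

\subsection{Linear convergence with rate $\eta=1-\mu/L$ for smooth objectives}

The proof of the main theorem is complete, and we turn to the rate. Here too we
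work with $\nabla f(x^k)-\nabla f(y^k)$. The next proposition is an analogue,
for this difference, of the Polyak--\L ojasiewicz inequality \cite{Polyak}. It
needs no Lipschitz assumption. Its proof averages two quadratic lower bounds on
$f$, a device familiar from geometric descent \cite{BLS} and quadratic
averaging \cite{DFR}.

\begin{proposition}\label{prop:chord}
If $f$ is differentiable and $\mu$-strongly convex, then
\begin{equation}\label{chord}
8\mu\bigl(f(x^k)-f(x^*)\bigr)\le\|\nabla f(x^k)-\nabla f(y^k)\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
Put $g=\nabla f(x^k)$ and $h=\nabla f(y^k)$, and write
\[
x^k=z^k+e,\qquad y^k=z^k-e,\qquad x^*=z^k+q .
\]
Add \eqref{tangent} for the pairs $(u,v)=(x^k,x^*)$ and $(y^k,x^*)$, and
multiply by $4\mu$. Since $f(y^k)=f(x^k)$,
\begin{align*}
8\mu\bigl(f(x^k)-f(x^*)\bigr)
&\le4\mu\langle g-h,e\rangle-4\mu^2\|e\|^2-4\mu\langle g+h,q\rangle-4\mu^2\|q\|^2\\
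&\le4\mu\langle g-h,e\rangle-4\mu^2\|e\|^2+\|g+h\|^2\\
&=\|g-h\|^2+4\langle g-\mu e,\,h+\mu e\rangle ,
\end{align*}
where the second line uses $\|g+h+2\mu q\|^2\ge0$. Next, \eqref{tangent} for
the pairs $(x^k,y^k)$ and $(y^k,x^k)$ reads
\[
\langle g-\mu e,e\rangle\ge0\qquad\text{and}\qquad\langle h+\mu e,e\rangle\le0 .
\]
As $g$ is a multiple of $e\ne0$, the first inequality makes $g-\mu e$ a
nonnegative multiple of $e$. The second then gives
$\langle g-\mu e,h+\mu e\rangle\le0$, which proves \eqref{chord}.
\end{proof}

\begin{definition}
We call $f$ $L$-smooth when $\|\nabla f(v)-\nabla f(u)\|\le L\|v-u\|$ for all
$u,v\in\R^n$.
\end{definition}

Such a function satisfies the descent lemma \cite[Lemma 1.2.3]{Nesterov}:
\begin{equation}\label{descent}
f(v)\le f(u)+\langle\nabla f(u),v-u\rangle+\frac{L}{2}\|v-u\|^2
\qquad(u,v\in\R^n).
\end{equation}
Comparison with \eqref{tangent} shows that $\mu\le L$. Thus
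$0\le1-\mu/L\le1-\mu^2/L^2$, and the following theorem contains
\cite[Theorem 4.6]{ME2}, which is the same statement with $\eta=1-\mu^2/L^2$.

\begin{theorem}[Linear rate]\label{thm:linear}
Let $f$ be $L$-smooth and $\mu$-strongly convex, and let $\eta=1-\mu/L$. For all
$k\ge1$, the iterates of ME satisfy
\[
f(x^k)-f(x^*)\le\eta^{k-1}\bigl(f(x^1)-f(x^*)\bigr)
\qquad\text{and}\qquad
\|x^k-x^*\|^2\le\frac{L}{\mu}\,\eta^{k-1}\|x^1-x^*\|^2 .
\]
\end{theorem}

\begin{proof}
Suppose $x^k\ne x^*$, and put $G=\nabla f(x^k)-\nabla f(y^k)$ and $p=G/(2L)$.
The point $z^k$ is also the midpoint of $x^k-p$ and $y^k+p$. Convexity and
\eqref{descent} therefore give
\begin{equation}\label{smoothmid}
2f(z^k)\le f(x^k-p)+f(y^k+p)\le2f(x^k)-\langle G,p\rangle+L\|p\|^2
=2f(x^k)-\frac{\|G\|^2}{4L}.
\end{equation}
By \eqref{mid} and \eqref{chord},
\[
f(x^{k+1})-f(x^*)\le f(x^k)-f(x^*)-\frac{\|G\|^2}{8L}
\le\eta\bigl(f(x^k)-f(x^*)\bigr).
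\]
The inequality between the outer terms is trivial when $x^k=x^*$, so the first
bound follows by induction. The second follows from the first, because
\eqref{tangent} and \eqref{descent} with $u=x^*$ give
$\frac{\mu}{2}\|x^k-x^*\|^2\le f(x^k)-f(x^*)$ and
$f(x^1)-f(x^*)\le\frac{L}{2}\|x^1-x^*\|^2$.
\end{proof}

Estimate \eqref{smoothmid} is the midpoint case of a standard inequality for
smooth convex functions \cite[Theorem 2.1.5]{Nesterov}; we derived it for
completeness.

\begin{remark}
For methods known only to satisfy \eqref{mid}, the quantity $\mu/L$ in
Theorem \ref{thm:linear} is optimal up to a factor of $4$. The classical worst
case of steepest descent shows this (see \cite[Example 1.3]{dKGT}). Take
$f(a,b)=\frac12(\mu a^2+Lb^2)$ with $\mu<L$, let $x^1=(1/\mu,1/L)$, and put
$\rho=(L-\mu)/(L+\mu)$. Then ME-midpoint has $t_k=4/(L+\mu)$ and
$x^k=\rho^{k-1}(1/\mu,(-1)^{k-1}/L)$. Each iteration multiplies
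$f(x^k)-f(x^*)$ by $\rho^2\ge1-4\mu/L$.
\end{remark}

\section{Conclusion}\label{sec:conc}

ME converges because its chords shrink while the gradients at their endpoints
keep an obtuse angle. This proves the main theorem of \cite{ME2} under its
original hypotheses, with no uniform descent estimate, step size bound or
passage to a subsequence.

For smooth objectives, the difference of the two gradients also lowers the
guaranteed number of iterations for relative accuracy $\varepsilon$ from
$O((L/\mu)^2\log(1/\varepsilon))$ to $O((L/\mu)\log(1/\varepsilon))$. Our
analysis ignores the gain from the search along the half-line of centers, and
it would be interesting to quantify that gain for nonquadratic objectives.

\end{document}
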